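\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\mpd}{\operatorname{mpd}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{remark}{Remark}

\title{The number of distinct eigenvalues of a matrix after a nearly commuting perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farrell bounded the number of distinct eigenvalues of $A+B$ in terms of $A$ and
the rank of $B$. We show that the rank can be replaced by an effective rank,
which is never larger, and which is small whenever $AB-BA$ has low rank and the
minimal polynomial of $B$ has low degree. If $AB-BA$ has rank $k\ge1$ and the
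minimal polynomials of the complex matrices $A$ and $B$ have degrees $p$ and
$q$, then $A+B$ has at most $(k+1)pq/2$ distinct eigenvalues. The factor
$(k+1)/2$ is best possible for every $k$, even for diagonalizable matrices. When
both matrices are normal the factor can be replaced by
$1+\frac12\lfloor k/2\rfloor$, and this bound is attained whenever $k$ and $pq$
are even and $p,q\ge2$. We deduce bounds on Krylov iteration counts in exact
arithmetic that do not depend on the rank of the update.
\end{abstract}

\begin{keywords}
distinct eigenvalues, perturbation, commutator, Krylov methods.
\end{keywords}

\begin{AMS}
15A18, 15A27, 65F10
\end{AMS}

\section{Distinct eigenvalues and the effective rank}
Let $A,B\in\mathbb{C}^{n\times n}$ and $C=A+B$. Farrell \cite{farrell} proved that
\begin{equation}\label{eq:farrell}
|\Lambda(C)|\le(\rk B+1)|\Lambda(A)|+d(A),
\end{equation}
where $\Lambda$ denotes the set of distinct eigenvalues and $d(A)$ is $n$ minus
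the number of Jordan blocks of $A$. Xu \cite{xu} subtracted $d(C)$ from the
right-hand side, and Wang and Wu \cite{wangwu} also subtracted
$|\Lambda(A)\setminus\Lambda(C)|$; see \cite{moonpark} for a further
refinement. These corrections require spectral information about $C$. The best
bound in terms of $A$ and $\rk B$ alone follows from the description of the
possible characteristic polynomials of $C$ by Merzel et al.\ \cite{merzel},
which is closely related to earlier work on invariant factors
\cite{thompson,zaballa}. An a priori improvement must therefore use more about
$B$. We use the rank of the commutator $[A,B]=AB-BA$. When this rank is at most
one, $A$ and $B$ are simultaneously triangularizable by a theorem of Laffey
\cite{laffey,guralnick}, so that $|\Lambda(C)|\le|\Lambda(A)||\Lambda(B)|$
however large $\rk B$ may be. Here we prove a bound that contains both this
estimate and the best rank bound, and we determine the optimal growth with the
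rank of the commutator.

We write $m_a(M,\lambda)$ and $m_g(M,\lambda)$ for algebraic and geometric
multiplicities, and $\mpd(M)$ for the degree of the minimal polynomial of $M$.
Throughout,
\[
K=[A,B],\qquad k=\rk K,\qquad s=\lfloor k/2\rfloor,\qquad p=\mpd(A),\qquad q=\mpd(B).
\]
Let $\ell_t(M,\lambda)$ and $r_t(M,\lambda)$ be the order and the rank of the
direct sum of the $t$ largest Jordan blocks of $M$ for $\lambda$, or of all such
blocks if there are fewer than $t$. Thus $r_t(M,\lambda)=\ell_t(M,\lambda)$ for
$\lambda\ne0$.

\begin{definition}[Truncation of a matrix]
For $t\ge0$, the truncation $M_{[t]}$ is obtained from the Jordan form of $M$ by
keeping the $t$ largest blocks of each eigenvalue and replacing its remaining
blocks, if any, by a single $1\times1$ block. Its order is
\[
N_t(M)=\sum_{\lambda\in\Lambda(M)}\min\{m_a(M,\lambda),\,\ell_t(M,\lambda)+1\}.
\]
\end{definition}

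\begin{definition}[Effective rank of a perturbation]
The effective rank of $B$ relative to $A$ is
\begin{equation}\label{eq:rho}
\rho=\rk B_{[s]}=r_s(B,0)+\sum_{\mu\in\Lambda(B)\setminus\{0\}}\min\{m_a(B,\mu),\,\ell_s(B,\mu)+1\}.
\end{equation}
\end{definition}

Since $\ell_t(M,\lambda)\le t+m_a(M,\lambda)-m_g(M,\lambda)$, we have
$N_t(M)\le(t+1)|\Lambda(M)|+d(M)$. Also $\rho\le\rk B$ and $\rho\le(s+1)q$.

\begin{remark}\label{rem:best}
By \cite[Theorem 1]{merzel}, a monic polynomial of degree $n$ is the
characteristic polynomial of $A+B$ for some $B$ of rank at most $r$ if and only
if it vanishes to order at least $m_a(A,\lambda)-\ell_r(A,\lambda)$ at each
$\lambda\in\Lambda(A)$. Hence the maximum of $|\Lambda(A+B)|$ over such $B$ is
exactly $N_r(A)$.
\end{remark}

Our first theorem replaces the rank in this optimal bound, and so in
\eqref{eq:farrell}, by the effective rank.

\begin{theorem}\label{thm:main}
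For all $A,B\in\mathbb{C}^{n\times n}$,
\[
|\Lambda(A+B)|\le N_\rho(A)\le(\rho+1)|\Lambda(A)|+d(A).
\]
\end{theorem}

The proof needs two lemmas. We use repeatedly the following case of the
Frobenius rank inequality:
\begin{equation}\label{eq:frob}
YMX=0\quad\Longrightarrow\quad \rk(YM)+\rk(MX)\le\rk M.
\end{equation}
If $M$ has spectral projector $P_\lambda$ for $\lambda$, then
\begin{equation}\label{eq:min}
\begin{aligned}
\ell_t(M,\lambda)&=\min_{h\ge0}\big(th+\rk((M-\lambda I)^hP_\lambda)\big),\\
r_t(M,\lambda)&=\min_{h\ge0}\big(th+\rk(M(M-\lambda I)^hP_\lambda)\big).
\end{aligned}
\end{equation}
Indeed, if the block sizes are $n_1\ge n_2\ge\cdots$, padded with zeros, then
$th+\sum_i\max\{n_i-h,0\}\ge n_1+\dots+n_t$, with equality at $h=n_{t+1}$. For
$r_t(M,0)$, replace $n_i$ by $\max\{n_i-1,0\}$.

\begin{lemma}\label{lem:super}
If $M$ is block triangular with diagonal blocks $M_l$, and $t_l\ge0$ are
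integers with $\sum_lt_l\le t$, then
$\sum_l\ell_{t_l}(M_l,\lambda)\le\ell_t(M,\lambda)$ and
$\sum_lr_{t_l}(M_l,\lambda)\le r_t(M,\lambda)$.
\end{lemma}
\begin{proof}
The matrices in \eqref{eq:min} are polynomials in $M$. They are therefore block
triangular, and their diagonal blocks are the corresponding matrices for the
$M_l$. The rank of a block triangular matrix is at least the sum of the ranks of
its diagonal blocks. Use a minimizing $h$ for $M$ in the formula for every $M_l$.
\end{proof}

A pair of matrices is \emph{irreducible} if it has no nontrivial common
invariant subspace. The next proof is a quantitative form of the kernel and
range argument for Laffey's theorem \cite{choi}, combined with an observability
argument like that of Shemesh \cite{shemesh}.

\begin{lemma}\label{lem:mult}
If $(A,B)$ is irreducible and $n\ge2$, then for every $\lambda\in\Lambda(A)$,
\[
m_g(A,\lambda)\le\sum_{\mu\in\Lambda(B)}r_s(B,\mu)\le sq.
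\]
\end{lemma}
\begin{proof}
Let the columns of $X$ and the rows of $Y$ be bases of the right and left
eigenspaces of $A$ for $\lambda$. Then $YKX=0$, so by \eqref{eq:frob} one of
$KX$ and $YK$ has rank at most $s$. Transposing $A$ and $B$ changes neither the
hypothesis nor the conclusion, so assume $\rk(KX)\le s$.

Put $\cE=\ker(A-\lambda I)$. On $\cE$ we have $K=(A-\lambda I)B$, so $\cE$ has
codimension at most $s$ in $\cE+B\cE$. Choose $Z\in\mathbb{C}^{s\times n}$ with
$(\cE+B\cE)\cap\ker Z=\cE$. Suppose that $v\in\cE$ and $ZB^jv=0$ for all
$j\ge1$. By induction $B^jv\in\cE$ for all $j$. If $v\ne0$, the span of these
vectors contains a common eigenvector of $A$ and $B$, contrary to
irreducibility. Hence $\dim\cE$ is at most the dimension of the space spanned by
the rows of $ZB^j$, $j\ge1$.

This space is the sum over $\mu\in\Lambda(B)$ of the spaces spanned by the rows
of $ZB(B-\mu I)^jP_\mu$, $j\ge0$, where $P_\mu$ is the spectral projector of
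$B$. For any $h$, the terms with $j<h$ contribute at most $sh$ dimensions, and
the others at most $\rk(B(B-\mu I)^hP_\mu)$. The first inequality now follows
from \eqref{eq:min}. The second holds because $q$ is the sum over $\mu$ of the
largest block sizes.
\end{proof}

{\em Proof of Theorem \ref{thm:main}.}
A maximal chain of common invariant subspaces puts $A$ and $B$ in block
triangular form with irreducible diagonal pairs $(A_l,B_l)$. Call a pair
\emph{scalar} if it has order one and \emph{large} otherwise. Put
$k_l=\rk[A_l,B_l]$ and $s_l=\lfloor k_l/2\rfloor$. The $[A_l,B_l]$ are the
diagonal blocks of $K$, so
\begin{equation}\label{eq:sumk}
\sum_lk_l\le k,\qquad \sum_ls_l\le s.
\end{equation}
For $\lambda\in\Lambda(A)$, let $a_\lambda$ and $g_\lambda$ be the sums of
$m_a(A_l,\lambda)$ and of $m_g(A_l,\lambda)$ over the large pairs. Let
$\Gamma_\lambda$ be the set of $\mu$ for which $(\lambda,\mu)$ occurs as a
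scalar pair, and put $\Gamma'_\lambda=\Gamma_\lambda\setminus\{0\}$. The large
pairs have total order $\sum_\lambda a_\lambda$, and equal scalar pairs give
the same eigenvalue of $C$. Therefore
\begin{equation}\label{eq:count}
|\Lambda(C)|\le\sum_{\lambda\in\Lambda(A)}\big(a_\lambda+|\Gamma_\lambda|\big).
\end{equation}

Fix $\lambda$, and let $\theta_\mu$ be the sum of $r_{s_l}(B_l,\mu)$ over the
large pairs. Lemma \ref{lem:super} gives $\theta_\mu\le r_s(B,\mu)$, so
$\theta_\mu$ is at most the term of \eqref{eq:rho} belonging to $\mu$. If
$\mu\in\Gamma'_\lambda$, then $\mu$ also occurs in a scalar pair, and
\[
\theta_\mu+1\le\min\{m_a(B,\mu),\,\ell_s(B,\mu)+1\}.
\]
Lemma \ref{lem:mult} thus yields
$g_\lambda+|\Gamma'_\lambda|\le\sum_\mu\theta_\mu+|\Gamma'_\lambda|\le\rho$.

Now apply Lemma \ref{lem:super} to $A$. Take $t_l=m_g(A_l,\lambda)$ for the
large pairs, $t_l=1$ for one scalar pair $(\lambda,\mu)$ for each
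$\mu\in\Gamma'_\lambda$, and $t_l=0$ otherwise. This gives
$a_\lambda+|\Gamma'_\lambda|\le\ell_\rho(A,\lambda)$. Hence the summand in
\eqref{eq:count} is at most $\ell_\rho(A,\lambda)+1$. It is also at most
$m_a(A,\lambda)$, and so the sum is at most $N_\rho(A)$.
\endproof

Shifting $B$ by a multiple of $I$ changes neither $K$ nor $|\Lambda(C)|$, so we
may arrange that $0\in\Lambda(B)$ before applying the theorem. For $s=0$ this
recovers the bound $|\Lambda(A)||\Lambda(B)|$. For diagonalizable $B$ it gives
the following.

\begin{corollary}\label{cor:diag}
If $B$ is diagonalizable, then
\[
|\Lambda(A+B)|\le\big(1+(s+1)(|\Lambda(B)|-1)\big)|\Lambda(A)|+d(A).
\]
\end{corollary}

\section{Distinct eigenvalues in terms of the commutator rank}
The next bound is symmetric in $A$ and $B$. Its constant is shown to be optimal
in section \ref{sec:sharp}.

\begin{theorem}\label{thm:sym}
Let $A,B\in\mathbb{C}^{n\times n}$ have a commutator of rank $k\ge1$. Then at
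most $(k-1)pq/2$ eigenvalues of $A+B$, counted with algebraic multiplicity, lie
outside the sumset $\Lambda(A)+\Lambda(B)$. In particular,
\[
|\Lambda(A+B)|\le\frac{k+1}{2}\,\mpd(A)\,\mpd(B).
\]
\end{theorem}

For odd $k$, Lemma \ref{lem:mult} will suffice. For even $k$ we compare two
chains of subspaces of the range $\cU$ of $K$. Put
$\cU_i(M)=\sum_{0\le a<i}M^a\cU$, with $\cU_0(M)=\{0\}$, and
\[
\cA_i=\{x\in\cU: A^ix\in\cU_i(A)\},\qquad
\cB_j=\{x\in\cU: B^jx\in\cU_j(B)\}.
\]
These are the subspaces that define controllability indices \cite{brunovsky}.
We write $\cA_i(A,B)$ and $\cB_j(A,B)$ when the pair varies. Sums over $i,j$ in
this section run over $0\le i<p$ and $0\le j<q$.

\begin{lemma}\label{lem:count}
For any pair $(A,B)$, let $\eta$ be the dimension of the smallest common
invariant subspace containing $\cU$, and let $\eta'$ be the same quantity for
$(A^T,B^T)$. Then
\[
\eta\le\sum_{i,j}\big(k-\dim(\cA_i+\cB_j)\big),\qquad
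\eta'\le\sum_{i,j}\dim(\cA_i\cap\cB_j).
\]
\end{lemma}
\begin{proof}
Let $\cF_h$ be the sum of the images of $\cU$ under all words of length at most
$h$ in $A$ and $B$, with $\cF_{-1}=\{0\}$. The graded space
$\bigoplus_{h\ge0}\cF_h/\cF_{h-1}$ has dimension $\eta$. On it $A$ and $B$
induce maps $\bar A$ and $\bar B$ that raise the degree by one. These maps
commute, because $K$ maps into $\cF_0$, and $\bar A^p=\bar B^q=0$. So the graded
space is $\sum_{i,j}\bar A^i\bar B^j\cU$. Since $\bar A^i\bar B^j$ annihilates
$\cA_i+\cB_j$, the first bound follows.

For the second, let $\cU'$ be the row space of $K$, and define
$\cA'_i,\cB'_j\subseteq\cU'$ using right multiplication. The formula
$\langle yK,Kv\rangle=yKv$ defines a nondegenerate pairing of $\cU'$ with $\cU$.
We claim that
\begin{equation}\label{eq:dual}
(\cA'_i)^\perp\subseteq\cA_{p-1-i}.
\end{equation}
Let $x\in(\cA'_i)^\perp$. The functional
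$\sum_{a\le i}u_aA^a\mapsto\langle u_i,x\rangle$, where $u_a\in\cU'$, is well
defined, since the vanishing of the sum implies $u_i\in\cA'_i$. Extend it to all
rows and represent it by a column $v$. Then $KA^av=0$ for $a<i$, and $KA^iv=x$.
If $f(z)=\sum_ef_ez^e$ is the monic minimal polynomial of $A$, then
\[
0=[f(A),B]v=\sum_{a+b\le p-1}f_{a+b+1}A^aKA^bv.
\]
Only terms with $b\ge i$ remain. One of them is $A^{p-1-i}x$, and all the others
lie in $\cU_{p-1-i}(A)$. This proves \eqref{eq:dual}, and likewise
$(\cB'_j)^\perp\subseteq\cB_{q-1-j}$. Thus
\[
k-\dim(\cA'_i+\cB'_j)\le\dim(\cA_{p-1-i}\cap\cB_{q-1-j}),
\]
and we apply the first bound to the transposed pair.
\end{proof}

Passing to resolvents separates the two chains. The multiplicative commutator
in the following proof is of the kind underlying the determining function of
Pincus \cite{pincus}.

\begin{lemma}\label{lem:generic}
Let $(A,B)$ be irreducible with $n\ge2$. There are resolvents $R=(A-zI)^{-1}$
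and $S=(B-wI)^{-1}$ such that, for $i<p$ and $j<q$, the subspaces $\cA_i(R,S)$
and $\cB_j(R,S)$ can be equal only if their dimension is $0$ or $k$.
\end{lemma}
\begin{proof}
We first compute these subspaces. The commutator $[A,S]=-SKS$ has range $S\cU$,
and $\tilde A=S^{-1}AS=A-KS$ differs from $A$ by a map into $\cU$. By induction,
$\tilde A^i-A^i$ maps into $\cU_i(A)$, and so $\cU_i(\tilde A)=\cU_i(A)$. It
follows that $\cA_i(A,S)=S\cA_i(A,B)$, and this identity holds for any pair.
Next, $[R,B]$ has range $R\cU$. For $x\in\cU$, the condition
$R^{i+1}x\in\sum_{a=1}^iR^a\cU$ is equivalent to $x\in(A-zI)\cU_i(A)$. Combining
these facts and using symmetry,
\[
\begin{aligned}
\cA_i(R,S)&=SR\,\cX_i(z),&\qquad \cX_i(z)&=\cU\cap(A-zI)\cU_i(A),\\
\cB_j(R,S)&=RS\,\cY_j(w),&\qquad \cY_j(w)&=\cU\cap(B-wI)\cU_j(B).
\end{aligned}
\]
Since $S^{-1}R^{-1}SR=I-KSR$, the two subspaces are equal exactly when
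\begin{equation}\label{eq:coincide}
\cY_j(w)=(I-KSR)\cX_i(z).
\end{equation}

There is a cofinite set $\mathcal D\subset\mathbb{C}$, disjoint from both
spectra, on which every $\cX_i$ and $\cY_j$ has constant dimension and a basis
of rational functions. For fixed $i,j$, condition \eqref{eq:coincide} is a
system of polynomial equations on $\mathcal D^2$. If the lemma were false,
finitely many such solution sets would cover $\mathcal D^2$. Then
\eqref{eq:coincide} would hold on all of $\mathcal D^2$ for some $i,j$ with
$0<\dim\cX_i<k$.

For fixed $z$, \eqref{eq:coincide} shows that $\cY_j(w)\to\cX_i(z)$ as
$w\to\infty$. So $\cX_i(z)$ is a fixed subspace $\cX$. Letting $z\to\infty$
gives $\cY_j(w)=\cX$ as well. Therefore $KSR\cX\subseteq\cX$, and expansion at
infinity gives $KB^bA^a\cX\subseteq\cX$ for all $a,b\ge0$. The nonzero subspace
$\mathcal W=\sum_{a,b}B^bA^a\cX$ is invariant under $B$. It is also invariant
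under $A$, because
\[
AB^b=B^bA+\sum_{t<b}B^tKB^{b-1-t}.
\]
But $K\mathcal W\subseteq\cX\ne\cU$, so $\mathcal W\ne\mathbb{C}^n$. This
contradicts irreducibility.
\end{proof}

{\em Proof of Theorem \ref{thm:sym}.}
We first show that an irreducible pair with $n\ge2$ satisfies
\begin{equation}\label{eq:irred}
n\le\frac{k-1}{2}\,pq.
\end{equation}
Such a pair has $k\ge1$. If $k$ is odd, Lemma \ref{lem:mult} gives
$n\le p\max_\lambda m_g(A,\lambda)\le spq$, which is \eqref{eq:irred}.

Let $k=2s$. Replace $(A,B)$ by the pair $(R,S)$ of Lemma \ref{lem:generic}.
This preserves $p$, $q$, $k$ and irreducibility, and $\eta=\eta'=n$. Put
\[
\alpha_i=\dim\cA_i-s,\quad \beta_j=\dim\cB_j-s,\quad
\Delta_{ij}=\dim(\cA_i+\cB_j)-\dim(\cA_i\cap\cB_j),
\]
and denote averages over $i$ and $j$ by bars. The two bounds of Lemma
\ref{lem:count} read $2n/(pq)\le k-\bar\Delta\mp(\bar\alpha+\bar\beta)$, so
\begin{equation}\label{eq:avg}
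2n/(pq)\le k-\bar\Delta-|\bar\alpha+\bar\beta|.
\end{equation}
The $\alpha_i$ and $\beta_j$ are integers in $[-s,s]$, and we claim that
$\Delta_{ij}\ge1-\alpha_i\beta_j/s^2$. If $\alpha_i\beta_j<0$, this holds
because $\Delta_{ij}\ge|\alpha_i-\beta_j|\ge2$. If $\alpha_i\beta_j\ge0$ and
$\cA_i\ne\cB_j$, it holds because $\Delta_{ij}\ge1$. If $\cA_i=\cB_j$, then
$\alpha_i=\beta_j=\pm s$ by Lemma \ref{lem:generic}, and both sides vanish.
Averaging gives
\[
\bar\Delta\ge1-\bar\alpha\bar\beta/s^2\ge1-|\bar\alpha+\bar\beta|.
\]
The last step is trivial if $\bar\alpha\bar\beta\le0$, and otherwise follows
from $|\bar\beta|\le s\le s^2$. With \eqref{eq:avg}, this proves
\eqref{eq:irred}.

For a general pair, use the block triangular form from the proof of Theorem
\ref{thm:main}. The minimal polynomials of $A_l$ and $B_l$ have degrees at most
$p$ and $q$. By \eqref{eq:irred} and \eqref{eq:sumk}, the large pairs have total
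order at most $(k-1)pq/2$. The scalar pairs give eigenvalues in
$\Lambda(A)+\Lambda(B)$, a set with at most $pq$ elements.
\endproof

\section{Distinct eigenvalues for normal matrices}
For normal matrices, $p=|\Lambda(A)|$ and $q=|\Lambda(B)|$. In this case the
growth in $k$ is halved.

\begin{theorem}\label{thm:normal}
Let $A$ and $B$ be normal. Their common eigenvectors span a subspace of
codimension at most $spq/2$, and
\[
|\Lambda(A+B)|\le\Big(1+\frac s2\Big)pq.
\]
For all $s\ge0$ and $p,q\ge2$ with $pq$ even, equality holds for some real
symmetric pair with $k=2s$.
\end{theorem}
\begin{proof}
The span of the common eigenvectors reduces $A$ and $B$, and on it $C$ has at
most $pq$ distinct eigenvalues. Restricting to its orthogonal complement, we may
assume that there is no common eigenvector. We must then prove $2n\le spq$. Let
$E_i$ and $F_j$ be the orthogonal spectral projectors of $A$ and $B$.

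For any matrix $M$, we have $E_i[A,M]E_i=0$. The matrices $E_i[A,M]$ and
$[A,M]E_i$ have the same ranks as $E_iM(I-E_i)$ and $(I-E_i)ME_i$, whose
difference is $[E_i,M]$. So \eqref{eq:frob} gives $\rk[E_i,M]\le\rk[A,M]$.
Applying this and its analogue for $B$, we obtain $\rk[E_i,F_j]\le k$. The two
off-diagonal blocks of $[E_i,F_j]$ relative to $E_i$ are adjoint up to sign, so
$\rk((I-E_i)F_jE_i)\le s$. As there is no common eigenvector, $I-E_i$ is
injective on the range of $F_j$. Hence $\rk(F_jE_i)\le s$.

Define
\[
D_j=\sum_iE_iF_jE_i,\qquad T_j=F_j-D_j.
\]
Then $\sum_jT_j=0$ and $\rk D_j\le ps$. From $v^*D_jv=\sum_i\|F_jE_iv\|^2$ we
draw two conclusions. First, $\ker D_j\subseteq\ker F_j$, so $\rk T_j\le ps$.
Second, the absence of common eigenvectors implies that all eigenvalues of $D_j$
lie in $[0,1)$. If $T_jv=0$, then
\[
v^*D_j^2v=\|F_jv\|^2=v^*F_jv=v^*D_jv,
\]
which forces $D_jv=0$ and hence $F_jv=0$. So the $T_j$ have no common nonzero
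null vector. Let $T=\bigoplus_jT_j$, and let $J$ be a block column of identity
matrices. Then $T$ is Hermitian, $J^*TJ=0$ and $\rk(TJ)=n$. By
\eqref{eq:frob}, $2n\le\rk T\le spq$.

For the equality statement we may assume $q=2h$. Let $b_j=j-1$ for $1\le j\le h$,
and let $b'_1,\dots,b'_h$ be the roots of $\sum_j1/(t-b_j)=1$. These $2h$ real
numbers are distinct. Choose real $a_1,\dots,a_p$ so that the $pq$ sums
$a_i+b_j$ and $a_i+b'_j$ are distinct. Put $A_0=\dg(a_i)\otimes I_h$ and
$B_0=I_p\otimes\dg(b_j)$, and take $u\in\mathbb{R}^{ph}$ with positive entries
and $\sum_iu_{ij}^2=1$ for each $j$.

By the secular equation \cite{golub}, the spectrum of $B_0+uu^T$ consists of the
$b_j$ and the $b'_j$, and $A_0+B_0+uu^T$ has $ph$ simple eigenvalues, the roots of
\[
\sum_{i,j}\frac{u_{ij}^2}{t-a_i-b_j}=1.
\]
For fixed $t$ other than a pole, the left-hand side is a nonconstant affine
function of the admissible weights $u_{ij}^2$, since $p\ge2$. The roots can
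therefore be made to avoid any given finite set. The pair $(A_0,B_0+uu^T)$ has a
commutator of rank two. Take the direct sum of a diagonal pair realizing all $pq$
sums and of $s$ such pairs, each chosen to avoid the eigenvalues already
produced. It has $k=2s$ and $|\Lambda(C)|=pq+sph$.
\end{proof}

\section{Optimality of the constant}\label{sec:sharp}
The improvement in Theorem \ref{thm:normal} does not extend to diagonalizable
matrices.

\begin{theorem}\label{thm:sharp}
For every $k\ge1$, the supremum of $|\Lambda(A+B)|/(pq)$ over diagonalizable
complex pairs of all orders with $\rk[A,B]=k$ is $(k+1)/2$.
\end{theorem}

The examples couple a commuting pair to a second pair in a way that splits the
multiple eigenvalues of the sum. For $c\ge1$, put $D=\dg(1,\dots,c)$.

\begin{lemma}\label{lem:split}
Let $C_1$ be a square matrix, let $\Sigma$ be a finite set disjoint from
$\Lambda(C_1)$, and let $C_0=\bigoplus_{\zeta\in\Sigma}\zeta I_c$. Suppose that
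the $c\times c$ matrix $G(\zeta)=X(\zeta I-C_1)^{-1}Y$ is invertible for every
$\zeta\in\Sigma$. Then there are $U$ and $V$ such that
\begin{equation}\label{eq:coupled}
\begin{bmatrix}C_0&UX\\YV&C_1\end{bmatrix}
\end{equation}
has at least $c|\Sigma|+|\Lambda(C_1)|$ distinct eigenvalues outside $\Sigma$.
\end{lemma}
\begin{proof}
Let $U$ be the block column with blocks $I_c$, and $V$ the block row with blocks
$\varepsilon G(\zeta)^{-1}D$. Off $\Lambda(C_1)$, the eigenvalues are the zeros
of $\det(zI-C_0-UG(z)V)$. Substitute $z=\zeta+\varepsilon\tau$ and divide block
row $\zeta$ by $\varepsilon$. As $\varepsilon\to0$, the determinant converges
locally uniformly in $\tau$ to a nonzero multiple of $\det(\tau I-D)$. By
Hurwitz's theorem there are eigenvalues $\zeta+\varepsilon t+o(\varepsilon)$ for
$t=1,\dots,c$. By continuity there is also an eigenvalue near each point of
$\Lambda(C_1)$. Take $\varepsilon\ne0$ small.
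\end{proof}

{\em Proof of Theorem \ref{thm:sharp}.}
Theorem \ref{thm:sym} gives the upper bound. For finite sets $\Gamma_A$ and
$\Gamma_B$ whose pairwise sums are distinct, let $\Sigma=\Gamma_A+\Gamma_B$. The
\emph{grid of multiplicity $c$} is the diagonal pair $(A_0,B_0)$ in which each
element of $\Gamma_A\times\Gamma_B$ occurs $c$ times. Then $A_0+B_0$ is the
matrix $C_0$ of Lemma \ref{lem:split}.

For $k=1$, take the direct sum of a grid and a noncommuting $2\times2$ upper
triangular diagonalizable pair with eigenvalues in $\Gamma_A$ and $\Gamma_B$.
For $k=2$, use Theorem \ref{thm:normal}. For $k\ge3$ it suffices to approach the
ratio $(k+1)/2$ with commutators of rank at most $k$, since the upper bounds
then force the rank to be $k$. In both remaining cases we construct a pair whose
sum is \eqref{eq:coupled}, and then add a grid of multiplicity one as a direct
summand. This leaves $p$, $q$ and $k$ unchanged and gives
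\begin{equation}\label{eq:lower}
|\Lambda(C)|\ge(c+1)|\Sigma|+|\Lambda(C_1)|.
\end{equation}
Below, $e$ is a column of ones, $e_l$ is a coordinate vector, and $C_1=A_1+B_1$.

\emph{The case $k=2c+1$, $c\ge1$.} With diagonal blocks of orders $c,c^2,c$, set
\[
A_1=\begin{bmatrix}D&0&0\\0&D\otimes I&0\\0&e^T\otimes I&0\end{bmatrix},\qquad
B_1=\begin{bmatrix}0&0&0\\I\otimes e&I\otimes D&0\\0&0&D\end{bmatrix},
\]
and let $X=[\,0\ \ 0\ \ I\,]$ and $Y=[\,I\ \ 0\ \ 0\,]^T$. Both matrices are
diagonalizable with spectrum $\{0,\dots,c\}$. The only nonzero block of
$[A_1,B_1]$ is $ee^T$, in position $(3,1)$. Moreover $A_1Y=YD$, $XB_1=DX$ and
$XY=0$. For real $\zeta>2c$,
\[
G(\zeta)=(\zeta I-D)^{-1}\Big[\frac1{\zeta-i-j}\Big]_{i,j=1}^c(\zeta I-D)^{-1}
\]
is invertible, because the middle factor is a Cauchy matrix. Let $\Gamma_A$ and
$\Gamma_B$ each consist of $m$ real numbers greater than $2c$, with distinct
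sums. Take $U,V$ from Lemma \ref{lem:split}, and put
\[
A=\begin{bmatrix}A_0&UX\\0&A_1\end{bmatrix},\qquad
B=\begin{bmatrix}B_0&0\\YV&B_1\end{bmatrix}.
\]
In each matrix the two diagonal blocks have disjoint spectra, so $A$ and $B$ are
diagonalizable with $p=q=m+c+1$. The commutator
\[
[A,B]=\begin{bmatrix}0&(UD-B_0U)X\\Y(DV-VA_0)&[A_1,B_1]-YVUX\end{bmatrix}
\]
has rank at most $c+c+1$. By \eqref{eq:lower}, $|\Lambda(C)|\ge(c+1)m^2$. Let
$m\to\infty$.

\emph{The case $k=2c+2$, $c\ge1$.} Fix $m>2c+4$ and $h>c$. Index the coordinates
of $\mathbb{C}^m$ by the set $\Omega$ of $m$th roots of unity. Let
$Z=\dg(\omega)$, let $\Xi$ have rows $(1,\omega,\dots,\omega^c)$, and let
$\Pi=\Xi\Xi^*/m$. Then $\Pi$ is an orthogonal projector with diagonal entries
$(c+1)/m$. The $(\omega,\nu)$ entry of $[Z,\Pi]$ is
$(\omega^{c+1}\nu^{-c}-\nu)/m$, so $\rk[Z,\Pi]\le2$.

Choose disjoint sets $\Omega_1,\Omega_2\subset\Omega$ of size $c+2$, and let
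$\phi_1,\phi_2$ be the monic polynomials with these roots. Let $y$ be the column
supported on $\Omega_1$ with entries $\omega^c/\phi_1'(\omega)$, and $x$ the row
supported on $\Omega_2$ with entries $1/\phi_2'(\omega)$. Write
$v(z)=(z^c,\dots,z,1)^T$. Partial fractions give
\begin{equation}\label{eq:pf}
x(zI-Z)^{-1}\Xi=\frac{(1,z,\dots,z^c)}{\phi_2(z)},\qquad
\Xi^*(zI-Z)^{-1}y=\frac{v(z)}{\phi_1(z)}.
\end{equation}
Letting $z\to\infty$ shows that $x\Xi=0$ and $\Xi^*y=0$. Also
$x(zI-Z)^{-1}y=0$, since the supports are disjoint.

Let $Q=\dg(b_1,\dots,b_h)$ with $b_j=Lj$. We first choose $L\ge3$ large and then
$\delta>0$ small. Set
\[
A_1=Z\otimes I,\qquad B_1=I\otimes Q+\delta\,\Pi\otimes ee^T,\qquad
H=Z\otimes I+I\otimes Q.
\]
Then $\rk[A_1,B_1]\le2$. The Hermitian matrix $B_1$ has as its eigenvalues the
$b_j$ and the eigenvalues $b'_j=b_j+\delta+O(\delta^2)$ of $Q+\delta ee^T$. The
diagonal matrix $H$ has distinct entries $\omega+b_j$, so the eigenvalues of
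$C_1$ are $\omega+b_j+\delta(c+1)/m+O(\delta^2)$. Take
\[
\Gamma_A=\Omega\setminus(\Omega_1\cup\Omega_2),\qquad
\Gamma_B=\{b_j,b'_j: c<j\le h\}.
\]
For small $\delta$ the pairwise sums are distinct, $|\Lambda(C_1)|=mh$, and
$\Sigma\cap\Lambda(C_1)=\emptyset$. Let $Y$ have columns $y\otimes e_l$ and $X$
have rows $x\otimes e_l^T$, for $1\le l\le c$. Then $B_1Y=LYD$ and $XB_1=LDX$.

We check that $G(\zeta)$ is invertible for $\zeta\in\Sigma$. The points
$z_l=\zeta-b_l$, $1\le l\le c$, are distinct and lie outside $\Omega$. Write
$\pi(z)=\prod_l(z-z_l)=\sum_t\pi_tz^t$. Suppose $G(\zeta)\gamma=0$, and put
$u=(\zeta I-C_1)^{-1}Y\gamma$. Then
\begin{equation}\label{eq:system}
Xu=0,\qquad (\zeta I-H)u=Y\gamma+(\Xi\sigma)\otimes e,\qquad
\sigma:=\frac\delta m(\Xi^*\otimes e^T)u.
\end{equation}
Identify $\sigma$ with the polynomial $\sum_{t=0}^c\sigma_tz^t$. By
\eqref{eq:pf}, the $l$th entry of $Xu$ is $\sigma(z_l)/\phi_2(z_l)$. Hence
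$\sigma=\kappa\pi$ for a scalar $\kappa$. We show that $\kappa=0$.

If $\zeta=\omega+b_j$, entry $(\omega,j)$ of the middle equation in
\eqref{eq:system} gives $\sigma(\omega)=0$, whereas $\pi(\omega)\ne0$. So
$\kappa=0$. If $\zeta=\omega+b'_j$, then $\zeta I-H$ is invertible. Substitute
for $u$ in the definition of $\sigma$, and multiply on the left by the row
$(\pi_c,\dots,\pi_0)$, which maps $v(z)$ to $\pi(z)$. By \eqref{eq:pf} the terms
in $\gamma$ vanish, leaving
\[
\kappa\bigg(\sum_{t=0}^c\pi_t\pi_{c-t}
-\frac\delta m\sum_{\nu\in\Omega}\sum_{i=1}^h\frac{\nu^{-c}\pi(\nu)^2}{\zeta-\nu-b_i}\bigg)=0.
\]
As $\delta\to0$, the second term in parentheses tends to
$\omega^{-c}\prod_{l\le c}(b_j-b_l)^2/m$, of modulus at least $L^{2c}/m$. The
limit of the first term is $O(L^c)$, because $\pi_t=O(L^{c-t})$. So for $L$
large and $\delta$ small, again $\kappa=0$.

Thus $\sigma=0$, and
$u=\sum_l\gamma_l\big((z_lI-Z)^{-1}y\big)\otimes e_l+\gamma_0\,e_\omega\otimes e_j$
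for some scalar $\gamma_0$, which is zero in the second case. The definition of
$\sigma$ now gives
\[
\sum_{l=1}^c\frac{\gamma_l}{\phi_1(z_l)}v(z_l)+\gamma_0\,\omega^{-c}v(\omega)=0.
\]
These $c+1$ Vandermonde vectors are independent, so $\gamma=0$, as required.

Finally take $U,V$ from Lemma \ref{lem:split}, and put
\[
A=\begin{bmatrix}A_0&UX\\YV&A_1\end{bmatrix},\qquad
B=\begin{bmatrix}B_0&0\\0&B_1\end{bmatrix}.
\]
Group the coordinates according to whether the diagonal entry of $A$ lies in
$\Omega_1$, $\Gamma_A$ or $\Omega_2$. In this order $A$ is block upper
triangular, and its three diagonal blocks are diagonal matrices with disjoint
spectra. So $A$ is diagonalizable with $p=m$, while $B$ is Hermitian with
$q=2h$. The commutator
\[
[A,B]=\begin{bmatrix}0&(LUD-B_0U)X\\Y(VB_0-LDV)&[A_1,B_1]\end{bmatrix}
\]
has rank at most $c+c+2$. By \eqref{eq:lower},
\[
|\Lambda(C)|\ge2(c+1)(m-2c-4)(h-c)+mh.
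\]
After division by $pq=2mh$, the right-hand side tends to $c+\frac32=(k+1)/2$ as
$m,h\to\infty$.
\endproof

Theorem \ref{thm:sharp} identifies the best factor depending on $k$ alone. We
have not determined the exact maximum for every fixed triple $(p,q,k)$.

\section{Krylov iterations after a nearly commuting update}
In exact arithmetic, GMRES \cite{saad} solves a nonsingular system $Cy=b$ in at
most $\mpd(C)$ iterations. Since $C$ may be defective, counting its distinct
eigenvalues is not enough to bound this number.

\begin{theorem}\label{thm:krylov}
For all $A,B\in\mathbb{C}^{n\times n}$, we have $\mpd(A+B)\le(1+k/2)pq$. If $A$
and $B$ are normal, then $\mpd(A+B)\le(1+s/2)pq$.
\end{theorem}
\begin{proof}
Adding the bounds of Lemma \ref{lem:count} gives $\eta+\eta'\le kpq$. After
transposing if necessary, there is a common invariant subspace $\mathcal W$ of
dimension at most $kpq/2$ that contains the range of $K$. On
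$\mathbb{C}^n/\mathcal W$ the maps induced by $A$ and $B$ commute, so they
generate an algebra of dimension at most $pq$. Hence some monic polynomial in
$C$ of degree at most $pq$ maps $\mathbb{C}^n$ into $\mathcal W$. Its product
with the characteristic polynomial of $C|_{\mathcal W}$ annihilates $C$. For
normal matrices, take $\mathcal W$ to be the orthogonal complement of the span
of the common eigenvectors, and use Theorem \ref{thm:normal}.
\end{proof}

\section{Application: subdomain shifts and splitting preconditioners}
Suppose that the unknowns are divided between two subdomains, and that the
operator is shifted on one of them:
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
B=\begin{bmatrix}\beta I&0\\0&0\end{bmatrix},\qquad \beta\ne0.
\]
The rank of $B$ is the size of the subdomain, whereas
$k=\rk A_{12}+\rk A_{21}$ depends only on the coupling across the interface.
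Corollary \ref{cor:diag} gives
\begin{equation}\label{eq:shift}
|\Lambda(A+B)|\le(s+2)|\Lambda(A)|+d(A)
\end{equation}
for subdomains of any size. For instance, if $A$ is diagonalizable and both
coupling blocks have rank one, the shift can at most triple the number of
distinct eigenvalues.

The gain over the rank bounds can be arbitrarily large. Take the example of
Theorem \ref{thm:normal} with $q=2$, and repeat its diagonal summand $t\ge1$
times. Then $B$ is an orthogonal projector of rank $r=s+pt$, every eigenvalue of
$A$ has multiplicity $s+2t\le r$, and $n=p(s+2t)$. The optimal rank bound
$N_r(A)$ of Remark \ref{rem:best} equals $n$. The bound \eqref{eq:farrell} is at
least $rp\ge n$, even after subtracting $d(C)+|\Lambda(A)\setminus\Lambda(C)|$.
In contrast, \eqref{eq:shift} gives $(s+2)p$, which is the exact number of
distinct eigenvalues for every $t$.

Finally, the proofs of the upper bounds on $|\Lambda(C)|$ and $\mpd(C)$ use only
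that $C$ lies in the unital algebra generated by $A$ and $B$. These bounds
therefore hold for every element of that algebra. In particular, let
$P=(A+\tau I)(B+\tau I)$ be a nonsingular alternating direction preconditioner
for a nonsingular matrix $A+B$. The algebra contains $P^{-1}(A+B)$, so in exact
arithmetic preconditioned GMRES terminates within $(1+k/2)pq$ iterations, and
within $(1+s/2)pq$ iterations if $A$ and $B$ are normal.

\end{document}
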